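# Minimax Estimation of the One-way ANOVA Model from Final Survey Weights under Two-stage Poisson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what is lost when a two-stage survey releases the final weight of each unit but withholds the weight of its cluster. The population follows a Gaussian one-way ANOVA model with a known common cluster size $N$. Nominally $m$ clusters and $n$ units per cluster are drawn by Poisson sampling. The inclusion probabilities may depend on the responses and lie within a factor $K>1$ of their nominal values. With both weights, the random effects variance $\sigma_a^2$ is estimable at rate $m^{-1/2}$. With final weights alone and $N$ fixed, we show that the minimax absolute error, in units of the noise variance $\sigma_\epsilon^2$, is asymptotic to

$$\frac{1}{\log m}\,\log\frac{\kappa^{N-1}+1}{\kappa^{N-1}-1},\qquad \kappa=\frac{K+1}{K-1},$$

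over any compact parameter box whose interior allows $\sigma_a^2>\sigma_\epsilon^2$. For growing clusters with $N\le m^{1-c}$, $c>0$, the rate $m^{-1/2}$ requires $n$ to be at least of order $\log m$, and a large enough multiple of $\log m$ suffices. Below this threshold we find the leading exponent of the risk when $N=m^{o(1)}$. The lower bounds use self-weighting designs, and the upper bounds use explicit pair weights built from Chebyshev polynomials.

## 1 Introduction

Survey-weighted methods for mixed models generally call for a weight at each stage of sampling. For the one-way analysis of variance (ANOVA) model, Savitsky, Williams and Srivastava (2020), hereafter SWS, study a *double-weighted* pseudo posterior. It raises each response density to the final weight $w_{jk}$ of unit $j$ in cluster $k$, and each random effect density to the cluster weight $w_k$. They compare it with a *single-weighted* version that uses $w_{jk}$ only. In their simulations, single weighting leaves the random effects variance biased.

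That comparison does not tell us whether the fault lies with the estimator or with the data. If it lies with the estimator, the results of SWS might be improved by dispensing with $w_k$. This would be useful, because public files often carry final weights only. Analysts of the Demographic and Health Surveys, for example, are offered a framework for approximating the stage weights (Elkasabi, Ren and Pullum, 2020). The issue is clearest in a self-weighting survey of schools and students. A school with a high selection probability is subsampled lightly, so all students have the same final weight, however informative the selection of schools may be.

Our focus is the best accuracy that *any* procedure can achieve without $w_k$. We work with Poisson sampling at both stages. The stage weights then determine every joint inclusion probability, so any loss is due to the missing cluster weight alone.

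If cluster selection is independent of the residuals, the rate is unaffected. If it may depend on the responses, as the general formulation of SWS allows, the rate for bounded clusters falls from $m^{-1/2}$ to $1/\log m$, and we compute the exact constant. That constant decays geometrically in the cluster size. A new estimator exploits this decay and recovers the rate $m^{-1/2}$ with $O(\log m)$ sampled units per cluster. Unless the population clusters are nearly as large as $m$, no estimator can do so with $o(\log m)$ units.

We next set out the estimation problem and its relation to earlier work. Section 3 states the results and Section 4 works through a small case. Proofs are in the appendices.

## 2 Mixed Effects Estimation from Final Weights

The population has $M$ clusters, each of $N\ge2$ units, with

$$y_{\ell h}=\mu+a_h+\epsilon_{\ell h},\qquad a_h\sim\mathcal N(0,\sigma_a^2),\qquad \epsilon_{\ell h}\sim\mathcal N(0,\sigma_\epsilon^2),\tag{1}$$

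and all the $a_h$ and $\epsilon_{\ell h}$ independent. Write $\mathbf y_h=(y_{1h},\dots,y_{Nh})$. Cluster $h$ has inclusion indicator $\delta_h$ and inclusion probability $\pi_h$. Its units have conditional indicators $\delta_{\ell|h}$ and probabilities $\pi_{\ell|h}$. The weights are

$$w_h=1/\pi_h,\qquad w_{\ell|h}=1/\pi_{\ell|h},\qquad w_{\ell h}=w_h\,w_{\ell|h}.$$

We write $S_c$ for the set of selected clusters and $S_k$ for the set of units sampled in cluster $k\in S_c$.

The final weights give unbiased estimates of the moments of a single response. The mean $\mu$ and the total variance $\sigma_a^2+\sigma_\epsilon^2$ therefore present no difficulty. Splitting the total variance requires pairs of units.

The pseudo likelihoods of Pfeffermann et al. (1998) and Rabe-Hesketh and Skrondal (2006) use $w_k$ and $w_{j|k}$ separately. The composite likelihoods of Rao, Verret and Hidiroglou (2013) and Yi, Rao and Li (2016) weight each pair by the inverse of its inclusion probability; see also Lumley and Huang (2023). Under Poisson sampling this pair weight is

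$$w_k\,w_{i|k}\,w_{j|k}=\frac{w_{ik}\,w_{jk}}{w_k}.\tag{2}$$

Savitsky and Williams (2022) propose $N^{-1}\sum_{j\in S_k}w_{jk}$ as a cluster weight when none is supplied. This is unbiased for $w_k$, but Equation 2 needs $1/w_k$. Products of distinct final weights estimate positive powers of $w_k$. We are therefore led to approximate a reciprocal by a polynomial, and our lower bounds show that this approximation problem governs the risk of every estimator.

The closest impossibility result is that of Slud (2020). He constructs informative within-cluster designs under which single-inclusion weights fail to identify the variance components, exactly for infinite clusters and asymptotically for large finite ones. Lee, Williams and Savitsky (2026) report a later result of Slud for some small-cluster settings, which we know only from their account. That line of work concerns the absence of joint inclusion probabilities. In our setting the single-inclusion weights of the two stages do suffice (Proposition 2), and the obstruction comes from releasing only their product. We know of no earlier minimax analysis of this loss.

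Two of our tools come from other problems. Pairing a Chebyshev estimator with a moment-matching lower bound follows the work of Wu and Yang (2019) on support size. Ali (2026) applies that method to a reciprocal in bivariate Poisson mixtures, with polynomial degree of order $\log m/\log\log m$. The use of Gaussian tails to overcome a bounded, unknown selection bias at a logarithmic rate appears in Ma et al. (2024), for a mean with missing data.

## 3 Minimax Rates for the Random Effects Variance

### 3.1 Preliminaries

Fix $K>1$. The parameter $\theta=(\mu,\sigma_a^2,\sigma_\epsilon^2)$ ranges over a compact box $\Theta\subset\mathbb R\times(0,\infty)^2$ whose interior contains a point with $\sigma_a^2>\sigma_\epsilon^2$. The nominal sample sizes satisfy

$$3\le m\le M/K,\qquad 1/K\le n\le N/K .$$

Unless we say otherwise, $c$ and $C$ denote positive constants that depend only on $K$ and $\Theta$. Limits are taken as $m\to\infty$, with any $M\ge Km$.

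For an integer $L\ge1$, put

$$\kappa=\frac{K+1}{K-1},\qquad A_L=\frac{\kappa^L+\kappa^{-L}}2,\qquad \gamma_L=\log\frac{A_L+1}{A_L-1}=2\log\frac{\kappa^L+1}{\kappa^L-1}.$$

Then $2\kappa^{-L}\le\gamma_L\le\gamma_1=2\log K$.

### 3.2 Assumptions

**(D1)** (Sampling Design)

- (i) The vectors $(a_h,\mathbf y_h,\pi_h,\pi_{1|h},\dots,\pi_{N|h})$ are i.i.d. over $h$. The conditional law of the probabilities given $(a_h,\mathbf y_h)$ is unknown and otherwise arbitrary. We call it the *design*.
- (ii) Given these vectors, all the $\delta_h$ and $\delta_{\ell|h}$ are independent Bernoulli variables with means $\pi_h$ and $\pi_{\ell|h}$.

**(D2)** (Bounds on the Weights) With probability one,

$$1/K\le w_h\,m/M\le K,\qquad 1/K\le w_{\ell|h}\,n/N\le K .$$

**(D3)** (Released Data) The analyst knows $M,N,m,n,K$ and $\Theta$. The data are $S_c$ and, for each $k\in S_c$, the set $S_k$ and the values $(y_{jk},w_{jk})_{j\in S_k}$.

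Assumption (D2) is condition (C5)(iii)–(iv) of SWS with a common constant. Assumption (D1) lets $\pi_h$ depend on both $a_h$ and $\mathbf y_h$, as in their Section 2. Their condition (C4)(i) mentions dependence on $a_h$ only, and Proposition 2 shows that the distinction matters. We do not use their consistency theorem.

Assumption (D3) reveals unit labels and selected clusters with no sampled units. This strengthens the lower bounds, and our estimators use neither.

The object of study is the minimax risk

$$\mathcal R=\inf_{\hat\sigma_a^2}\ \sup_{\theta\in\Theta,\ \text{design}}\ \mathbb E\,\frac{|\hat\sigma_a^2-\sigma_a^2|}{\sigma_\epsilon^2}.$$

The infimum is over all functions of the data in (D3), and the supremum is over designs obeying (D1) and (D2). Expectations are over both the population and the sample.

### 3.3 Chebyshev Pair Weights

Define

$$t_h=w_h\,m/M\in[1/K,K],\qquad X_{\ell h}=\delta_{\ell|h}\,w_{\ell h}\,m/M .$$

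In a selected cluster the $X_{\ell h}$ are observed, being zero for unsampled units. Given the population and the probabilities, they are independent with common mean $t_h$.

Let $T_L$ be the Chebyshev polynomial of degree $L$. The map $\xi(t)=(K+K^{-1}-2t)/(K-K^{-1})$ sends $[1/K,K]$ onto $[-1,1]$, and $T_L(\xi(0))=A_L$. Set

$$r_L(t)=T_L(\xi(t))/A_L,\qquad q_L(t)=\{1-r_L(t)\}/t .$$

Then $q_L$ is a polynomial of degree $L-1$, and $|r_L|\le1/A_L$ on $[1/K,K]$. Thus $q_L(t)$ approximates $1/t$ with relative error at most $1/A_L$.

Let $1\le L\le N-1$ and $d=N-2$. Form $\tilde q_L(x_1,\dots,x_d)$ by replacing each power $t^s$ in $q_L$ with $e_s(x_1,\dots,x_d)/\binom ds$, where $e_s$ is the elementary symmetric polynomial. For a symmetric function $\phi$ of two responses, define

$$U_h(\phi)=\binom N2^{-1}\sum_{i<j}\phi(y_{ih},y_{jh})\,X_{ih}X_{jh}\,\tilde q_L\big(X_{\ell h}:\ell\ne i,j\big),\qquad \hat U_L(\phi)=\frac1m\sum_{k\in S_c}U_k(\phi).\tag{3}$$

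The other units in a cluster thus supply the factor $1/w_k$ that a pair needs.

Take $\psi(y,y')=(y-y')^2/2$, and let $\Pi$ be projection onto the range of $\sigma_\epsilon^2$ in $\Theta$. Our estimator is

$$\hat\sigma_\epsilon^2=\Pi\left\{\frac{\hat U_L(\psi)}{\hat U_L(1)}\right\},\qquad \hat\sigma_a^2=\hat s_2-\hat s_1^2-\hat\sigma_\epsilon^2,\qquad \hat s_i=\frac1{mN}\sum_{k\in S_c}\sum_{j\in S_k}X_{jk}\,y_{jk}^i,\tag{4}$$

where the ratio is read as $0$ if its denominator vanishes.

**Proposition 1.** *Assume (D1)–(D3) and let $1\le L\le N-1$. The risk of the estimator in Equation 4, and hence $\mathcal R$, is at most*

$$C\left\{\frac1{A_L\sqrt N}+\sqrt{\frac{V_L}m}\right\},\qquad V_L=\sum_{s=0}^{L-1}(s+2)^2\Big(\frac{Bs}n\Big)^s,$$

*where $B=12K^5$ and $0^0=1$.*

The next proposition gives the benchmark against which we measure the loss.

**Proposition 2.** *Assume (D1)–(D3). We have $\mathcal R\ge cm^{-1/2}$. The minimax risk lies between $cm^{-1/2}$ and $Cm^{-1/2}$, uniformly in $N$ and $n$, under either of the following changes:*

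1. *the cluster weights $w_k$, $k\in S_c$, are also released;*
2. *the supremum is restricted to designs in which $\pi_h$ is independent of $(\epsilon_{1h},\dots,\epsilon_{Nh})$.*

Case 2 covers a first stage driven by $a_h$ alone, as in the simulations of SWS (although their sampling is systematic rather than Poisson). For Poisson designs with such a first stage, final weights suffice.

### 3.4 Indistinguishable Self-weighting Designs

Call a design *self-weighting* if, for some $t_h\in[1/K,K]$,

$$\pi_h=\frac{m}{M\,t_h},\qquad \pi_{1|h}=\dots=\pi_{N|h}=\frac{n\,t_h}N .\tag{5}$$

Such a design obeys (D2), and every final weight equals $MN/(mn)$. Given its size, each within-cluster sample is a simple random sample.

Fix an interior point $\theta_0=(\mu,\sigma_a^2,\sigma_\epsilon^2)$ of $\Theta$ with $\sigma_a^2>\sigma_\epsilon^2$. Move variance from one component to the other by setting

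$$\theta_\eta=\big(\mu,\ \sigma_a^2-\eta\sigma_\epsilon^2,\ (1+\eta)\sigma_\epsilon^2\big).$$

**Proposition 3.** *Assume (D1)–(D3). There is $m_0=m_0(K,\Theta)$ such that the following holds for $m\ge m_0$ and $1\le L\le N-1$. Define $x$, $\eta$ and $\rho_L$ by*

$$x=\log(K^2A_L\,m\log m),\qquad \frac\eta{1-\eta}=\frac{\gamma_L}{x+2\sqrt{Nx}},\qquad \rho_L=\sum_{j=L+2}^N\frac{(2Kn)^j}{j!},$$

*so that $\rho_{N-1}=0$. Then $\theta_\eta\in\Theta$. There are two self-weighting designs, one used with $\theta_0$ and the other with $\theta_\eta$, for which the laws $\mathbb P_0$ and $\mathbb P_1$ of the data satisfy*

$$\|\mathbb P_0-\mathbb P_1\|_{\rm TV}\le \frac{8}{\log m}+4m\rho_L .$$

*Consequently,*

$$\mathcal R\ge\frac{\eta}{2(1+\eta)}\Big(1-\frac8{\log m}-4m\rho_L\Big).$$

Both designs are unchanged when the responses are reflected about $\mu$. The weighted mean residual therefore has expectation zero given any nonempty within-cluster sample. This is the mean-zero requirement in the balance condition (C4)(ii) of SWS, although here $\sum_{j\in S_k}w_{j|k}$ is not constant.

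### 3.5 Main Results for $\sigma_a^2$

We begin with bounded clusters, which is the regime of SWS.

**Theorem 4.** *Assume (D1)–(D3), with $N$ and $n$ fixed. Then*

$$\lim_{m\to\infty}\ (\log m)\,\mathcal R=\log\frac{\kappa^{N-1}+1}{\kappa^{N-1}-1}.$$

*The limit is the same if the supremum is restricted to self-weighting designs.*

For $N=2$ the limit is $\log K$, and for large $N$ it is close to $2\kappa^{-(N-1)}$. The lower bound extends to Bayesian procedures. With $N$ fixed, a pseudo posterior built from final weights that contracted uniformly at rate $o(1/\log m)$ would give a consistent test of $\mathbb P_0$ against $\mathbb P_1$. Proposition 3 with $L=N-1$ rules this out.

We now let $N$ and $n$ vary with $m$.

**Theorem 5.** *Assume (D1)–(D3).*

1. *There is a constant $C_K$, depending only on $K$, such that $n\ge C_K\log m$ implies $\mathcal R\le Cm^{-1/2}$.*
2. *Suppose $n=o(\log m)$, and put*
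$$L_*=\frac{\log m}{\log\{(\log m)/n\}} .$$
*For each $\beta\in(0,1)$ and all large $m$,*
$$\mathcal R\ \ge\ \frac{c}{\sqrt N\,\log m}\ \kappa^{-\min\{N,\,(1+\beta)L_*\}} .$$
*If also $N=m^{o(1)}$, then for all large $m$,*
$$\mathcal R\ \le\ \frac{C}{\sqrt N}\ \kappa^{-\min\{N,\,(1-\beta)L_*\}} .$$
3. *If $N\le m^{1-\alpha}$ for a fixed $\alpha>0$, then $\mathcal R=O(m^{-1/2})$ only if $\liminf n/\log m>0$.*

The degree of the usable polynomial is limited in two ways. It must be below the cluster size $N$. It also cannot much exceed $L_*$, which is roughly the size of the largest within-cluster sample that the survey will contain. For example, if $n$ is fixed and $N$ lies between $\log m$ and a fixed power of $\log m$, then

$$\mathcal R=\exp\Big\{-(\log\kappa+o(1))\frac{\log m}{\log\log m}\Big\}.$$

Some restriction on $N$ is needed in part 3. For $N\ge m$, Proposition 1 with $L=1$ gives the rate $m^{-1/2}$ for every $n$.

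## 4 Example: Clusters of Three Units

Take $N=3$, $n=1$ and $K=3$, so that $\kappa=2$. Consider two rules for assigning $t_h$ in Equation 5.

- Rule A takes $t_h=1/3$ with probability $9/10$ and $t_h=3$ with probability $1/10$.
- Rule B takes $t_h=5/3$.

The first two moments of $t_h$ are $(3/5,\,1)$ under A and $(5/3,\,25/9)$ under B. A population cluster yields a sample of size two with probability $(m/M)(t_h/3-t_h^2/9)$, and a sample of size three with probability $(m/M)\,t_h^2/27$. Both are linear combinations of $t_h$ and $t_h^2$.

It follows that 25 clusters under A yield the same expected numbers of pairs and triples as 9 clusters under B. By choosing between the rules according to $\mathbf y_h$, a design can hide a change in the population density by any factor up to $25/9$. Samples of size one do not expose the change, provided the law of a single response stays the same.

The estimator meets this limit. Here $q_2(t)=(30-9t)/17$, so the pair $\{1,2\}$ receives weight

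$$X_{1h}X_{2h}\,(30-9X_{3h})/17 .$$

The relative weight that a cluster receives in expectation is $t\,q_2(t)$. It ranges from $9/17$ to $25/17$, and the ratio of these is again $25/9$. The constant in Theorem 4 is $\frac12\log(25/9)$. Other values for $K=3$ are as follows.

| $N$ | 2 | 3 | 4 | 6 | 10 |
|---|---|---|---|---|---|
| $\lim(\log m)\,\mathcal R$ | 1.099 | 0.511 | 0.251 | 0.063 | 0.004 |

## 5 Discussion

We have found how far the weight requirements of double weighting can be relaxed under two-stage Poisson sampling. Without cluster weights, the rate $m^{-1/2}$ survives if cluster selection is independent of the residuals, or if a large enough multiple of $\log m$ units is sampled per cluster. For small clusters such as households, and with general informative selection, it does not survive.

The logarithmic rate owes something to Gaussian tails, and other models can fare worse. Step 2 of Appendix B applies to any two cluster densities $f_0,f_1$ with the same one-dimensional marginals. If $|\log(f_1/f_0)|\le\gamma_{N-1}$ everywhere, it makes the two laws of the data *identical*. This holds for beta-binomial clusters with a common mean and sufficiently close intraclass correlations. In that model final weights do not identify the correlation for any finite $N$.

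Our lower bounds are worst-case statements, and the least favourable designs change with $m$. They also rely on the estimated cluster size being random. If a design forces $\sum_{j\in S_k}w_{j|k}=N$, then $w_k$ can be read off from the final weights. We have not treated general fixed-size designs, and we have not found the sharp constant in the threshold $n\asymp\log m$.

## Appendix A: Proofs of Propositions 1 and 2

### A.1 Two facts about Chebyshev polynomials

**Lemma 6.** *Let $L\ge1$.*

*(a) There is a signed measure $\lambda$ on $L+1$ points of $[1/K,K]$, with $|\lambda|([1/K,K])=A_L$, such that $\int Q\,d\lambda=Q(0)$ for every polynomial $Q$ of degree at most $L$.*

*(b) For $t\in[1/K,K]$ and $s\ge0$, we have $|q_L^{(s)}(t)|/s!\le4K(2K)^s$.*

*Proof.* (a) Define $z_0<\dots<z_L$ by $\xi(z_i)=\cos(i\pi/L)$. Give $z_i$ the mass $\lambda_i=\prod_{j\ne i}z_j/(z_j-z_i)$. Lagrange interpolation gives $\sum_i\lambda_iQ(z_i)=Q(0)$. The sign of $\lambda_i$ is $(-1)^i=T_L(\xi(z_i))$, so $\sum_i|\lambda_i|=T_L(\xi(0))=A_L$.

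(b) Let $z$ be complex with $|z-t|\le1/(2K)$, and write $\xi(z)=(\zeta+\zeta^{-1})/2$ with $|\zeta|\ge1$. Then

$$|\zeta|+|\zeta|^{-1}=|\xi(z)-1|+|\xi(z)+1|=\frac{2(|z-K^{-1}|+|z-K|)}{K-K^{-1}}\le\frac{2K}{K-K^{-1}}\le\kappa+\kappa^{-1}.$$

Hence $|\zeta|\le\kappa$, and $|T_L(\xi(z))|=|\zeta^L+\zeta^{-L}|/2\le A_L$. So $|r_L(z)|\le1$. Since $|z|\ge1/(2K)$, we get $|q_L(z)|\le4K$ on this disc. Cauchy's estimate completes the proof. ∎

### A.2 Moments of the weighted pair sum

Write $\bar\phi_h=\binom N2^{-1}\sum_{i<j}\phi(y_{ih},y_{jh})$ and $\mathbb E\phi^2=\mathbb E\,\phi(y_{1h},y_{2h})^2$.

**Lemma 7.** *For $1\le L\le N-1$ and symmetric $\phi$ with $\mathbb E\phi^2<\infty$,*

$$\mathbb E\,\hat U_L(\phi)=\mathbb E\big[\{1-r_L(t_h)\}\,\bar\phi_h\big],\qquad \mathbb E\,U_h(\phi)^2\le CV_L\,\mathbb E\phi^2,\qquad \operatorname{Var}\hat U_L(\phi)\le\frac{CV_L\,\mathbb E\phi^2}{m}.$$

*Proof.* Condition on the population values and probabilities of cluster $h$, and drop the index $h$. The variables $Z_\ell=X_\ell-t$ are independent and centred, with variances at most $t^2/\pi_{\ell|h}\le v:=K^3N/n$.

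Put $c_s=q_L^{(s)}(t)/s!$. We have the identity

$$\tilde q_L(t+z_1,\dots,t+z_d)=\sum_{s=0}^{L-1}c_s\,e_s(z_1,\dots,z_d)\Big/\binom ds .\tag{6}$$

Indeed, both sides are symmetric and affine in each $z_i$, so both are linear combinations of the $e_s$. They agree when $z_1=\dots=z_d$, and this determines the coefficients.

By Equation 6, the conditional mean of $U(\phi)$ is $t^2q_L(t)\bar\phi$. The indicator $\delta_h$ is conditionally independent of $U(\phi)$ and has mean $m/(Mt)$. Since $tq_L(t)=1-r_L(t)$, the first claim follows.

For a set $H$ of units write $Z_H=\prod_{\ell\in H}Z_\ell$, and for a pair $P=\{i,j\}$ write $\phi_P=\phi(y_i,y_j)$. Expanding $X_iX_j=(t+Z_i)(t+Z_j)$ and using Equation 6 gives $U(\phi)=\sum_{b=0}^2\sum_{s=0}^{L-1}U_{b,s}$, where

$$U_{b,s}=\frac{t^{2-b}\,c_s}{\binom ds}\sum_{|H|=b+s}Z_H\ \binom N2^{-1}\sum_{P:\,|P\cap H|=b}\phi_P .$$

We use three facts.

- The $Z_H$ are orthogonal, with second moments at most $v^{|H|}$.
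- For a given $H$, the fraction of pairs with $|P\cap H|=b$ is at most $\{2(s+2)/N\}^b$.
- Each pair $P$ occurs for exactly $\binom2b\binom ds$ sets $H$.

Apply the Cauchy–Schwarz inequality to the inner sum. The conditional second moment of $U_{b,s}$ is then at most

$$2K^4\,c_s^2\ \frac{v^s}{\binom ds}\,\Big\{\frac{2(s+2)v}N\Big\}^b\ \overline{\phi^2},$$

where $\overline{\phi^2}$ is the average of $\phi_P^2$ over pairs.

Now $v/N=K^3/n\le K^4$. If $s\ge1$, then $N\ge3$ and $\binom ds\ge(d/s)^s\ge\{N/(3s)\}^s$. With Lemma 6(b), the last display is at most $C(s+2)^2(12K^5s/n)^s\,\overline{\phi^2}$. For fixed $b$, the terms $U_{b,s}$ with different $s$ are orthogonal. Summing and taking expectations proves the second claim.

Finally, the clusters are independent and $\pi_h\le Km/M$, so

$$\operatorname{Var}\hat U_L(\phi)\le Mm^{-2}\,\mathbb E[\delta_hU_h(\phi)^2]\le Km^{-1}\,\mathbb E\,U_h(\phi)^2 .\qquad∎$$

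### A.3 Proof of Proposition 1

For $i=1,2$, the statistic $\hat s_i$ is unbiased for $\mathbb E\,y_{1h}^i$. The conditional second moment of $N^{-1}\sum_\ell X_{\ell h}y_{\ell h}^i$ is at most $(K^2+K^3/n)\,N^{-1}\sum_\ell y_{\ell h}^{2i}$. Hence $\operatorname{Var}\hat s_i\le C/m$, and

$$\mathbb E\,\big|\hat s_2-\hat s_1^2-(\sigma_a^2+\sigma_\epsilon^2)\big|\le Cm^{-1/2}.\tag{7}$$

The average $\bar\psi_h$ is the usual variance of the $N$ responses in cluster $h$. It has mean $\sigma_\epsilon^2$ and variance $2\sigma_\epsilon^4/(N-1)$. By Lemma 7,

$$\big|\mathbb E\,\hat U_L(\psi-\sigma_\epsilon^2)\big|=\big|\mathbb E[r_L(t_h)(\bar\psi_h-\sigma_\epsilon^2)]\big|\le\frac{C}{A_L\sqrt N},\qquad \mathbb E\,\hat U_L(1)\ge1-\frac1{A_1}=:2c_0>0 .$$

On the event $\hat U_L(1)\ge c_0$, we have $|\hat\sigma_\epsilon^2-\sigma_\epsilon^2|\le|\hat U_L(\psi-\sigma_\epsilon^2)|/c_0$. The complementary event has probability at most $\{\operatorname{Var}\hat U_L(1)\}^{1/2}/c_0$, and there the error is bounded because of the projection. The variance bound of Lemma 7 now gives

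$$\mathbb E|\hat\sigma_\epsilon^2-\sigma_\epsilon^2|\le C\big\{A_L^{-1}N^{-1/2}+(V_L/m)^{1/2}\big\}.$$

Combine this with Equation 7, noting that $V_L\ge4$ and that $\sigma_\epsilon^2$ is bounded away from zero on $\Theta$. ∎

### A.4 Proof of Proposition 2

Take $L=1$, so that $q_1$ is the constant $2/(K+K^{-1})$ and $V_1=4$.

In case 2, independence gives $\mathbb E\,\hat U_1(\psi-\sigma_\epsilon^2)=q_1\mathbb E[t_h(\bar\psi_h-\sigma_\epsilon^2)]=0$. The argument of Section A.3 then has no bias term and gives the bound $Cm^{-1/2}$.

In case 1, replace $U_k(\phi)$ by $U_k(\phi)/t_k$ in Equation 3. The resulting statistic has mean $q_1\mathbb E\bar\phi_h$ and variance at most $C\,\mathbb E\phi^2/m$. The same argument applies, again with no bias term.

For the lower bounds, use $\pi_h=m/M$ and $\pi_{\ell|h}=n/N$, and reveal all of $\mathbf y_k$ for each selected cluster. Compare $\theta_0$ with the point obtained by adding $c_1m^{-1/2}$ to $\sigma_a^2$. Only the variance of the cluster mean changes, and its relative change is at most $c_1m^{-1/2}/\sigma_a^2$. The Kullback–Leibler divergence between the two laws of the data is therefore at most $M\cdot(m/M)\cdot Cc_1^2/m=Cc_1^2$. For small $c_1$, Pinsker's inequality and Le Cam's two-point bound give risk at least $cm^{-1/2}$ in all three problems. ∎

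## Appendix B: Proof of Proposition 3

Write $A=A_L$ and $\bar\eta=\eta/(1-\eta)$. Since $x\ge\log m$, we have $\eta\le2\log K/\log m$. Choose $m_0$ so that $\theta_\eta\in\Theta$ and $\bar\eta\le1/2$ for $m\ge m_0$.

Let $f_0$ and $f_1$ be the densities of $\mathbf y_h$ under $\theta_0$ and $\theta_\eta$. They have the same one-dimensional marginals. Put

$$G=\{\mathbf y:\ |\log(f_1/f_0)(\mathbf y)|\le\gamma_L\}.$$

**Step 1. Under each of $f_0$ and $f_1$, the set $G^c$ has probability at most $2e^{-x}$.**

The two covariance matrices have the same eigenvectors. In passing from $f_0$ to $f_1$, the $N-1$ contrast eigenvalues are multiplied by $1+\eta$. The remaining eigenvalue is multiplied by

$$1-\frac{(N-1)\eta\,\sigma_\epsilon^2}{\sigma_\epsilon^2+N\sigma_a^2}\in[1-\eta,1],$$

where we used $\sigma_a^2>\sigma_\epsilon^2$.

Consider a direction with multiplier $1+u$, where $|u|\le\eta$, and let $Z$ be standard normal. Its contribution to $\log(f_1/f_0)$ has the law of

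$$\tfrac12\omega(Z^2-1)+\tfrac12\{\omega+\log(1-\omega)\},\qquad \omega=u/(1+u),$$

under $f_0$, and the law of

$$\tfrac12u(Z^2-1)+\tfrac12\{u-\log(1+u)\}$$

under $f_1$. Both $|\omega|$ and $|u|$ are at most $\bar\eta\le1/2$. So under either law,

$$\log(f_1/f_0)=W+D,\qquad W=\tfrac12\sum_{i=1}^N\omega_i(Z_i^2-1),$$

with independent standard normal $Z_i$, coefficients $|\omega_i|\le\bar\eta$, and a constant $|D|\le N\bar\eta^2/2$.

For $|z|<1$ we have $\log\mathbb E\,e^{z(Z^2-1)/2}\le z^2/\{4(1-|z|)\}$. Thus $W$ and $-W$ are sub-gamma with variance factor $N\bar\eta^2/2$ and scale $\bar\eta$. The sub-gamma tail bound (Boucheron, Lugosi and Massart, 2013, Section 2.4) gives

$$\mathbb P\{|W|>\bar\eta(\sqrt{Nx}+x)\}\le2e^{-x}.$$

Also $\bar\eta\le\gamma_L/(2\sqrt{Nx})$ and $\gamma_L\le x$, so $|D|\le\bar\eta\sqrt{Nx}$. Since $\bar\eta(x+2\sqrt{Nx})=\gamma_L$, the claim follows.

**Step 2. Construction of the designs and comparison of the data.**

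Let $\Delta=f_0-f_1$, and take $\lambda$ from Lemma 6(a). Note that $\lambda$ has total signed mass $1$. By the definition of $\gamma_L$, we have $|\Delta|\le(f_0+f_1)/A$ on $G$.

For $i=0,1$, define a measure on pairs $(\mathbf y,t)$ by

$$\nu_i(d\mathbf y,dt)=\begin{cases}\Big\{\dfrac{f_0+f_1}{2A}\,|\lambda|(dt)+(-1)^i\,\dfrac\Delta2\,\lambda(dt)\Big\}\,d\mathbf y,&\mathbf y\in G,\\[2ex] \dfrac{f_i}{A}\,|\lambda|(dt)\,d\mathbf y,&\mathbf y\notin G.\end{cases}$$

Each $\nu_i$ is nonnegative and has $\mathbf y$-marginal $f_i$. Design $i$ draws $t_h$ from the conditional law $\nu_i(dt\mid\mathbf y_h)$ and then applies Equation 5. Both $f_0$ and $f_1$ are symmetric about $\mu$, which gives the reflection invariance noted in Section 3.4.

The difference of the two measures is

$$\nu_0-\nu_1=\Delta\,d\mathbf y\,\lambda(dt)+\mathbf 1_{G^c}\,\Delta\,d\mathbf y\,\big(|\lambda|/A-\lambda\big)(dt).\tag{8}$$

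By Step 1, the second term has total absolute mass at most $4e^{-x}(1+A)\le8Ae^{-x}$. Also $\|\Delta\|_1\le2/A+4e^{-x}$.

The final weights are the same constant under both designs. So the record of a population cluster is either "not selected" or a pair $(S,\mathbf y_S)$, with $S$ possibly empty. Put $p=n/N$. For $|S|=s$, the measure of the record $(S,\mathbf y_S)$ is obtained by integrating $(m/M)\,g_s(t)$ against $\nu_i$ over $t$ and the unobserved responses, where

$$g_s(t)=t^{-1}(pt)^s(1-pt)^{N-s}.$$

We bound the $L_1$ distance between the two measures on selected records, treating the terms of Equation 8 in turn.

Since $\sum_Sg_{|S|}(t)=1/t\le K$, the second term contributes at most $(m/M)\,8KAe^{-x}$.

The first term contributes nothing when $s\le1$, because $f_0$ and $f_1$ have equal one-dimensional marginals. For $s\ge2$, expand

$$\binom Ns g_s(t)=\sum_{j=s}^N(-1)^{j-s}\binom Nj\binom js\,p^j\,t^{j-1}.$$

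By Lemma 6(a), $\int t^{j-1}d\lambda=0$ for $2\le j\le L+1$. For larger $j$ the integral is at most $AK^{j}$ in absolute value. Using $\sum_s\binom js\le2^j$ and $\binom Njp^j\le n^j/j!$, we obtain

$$\sum_{s\ge2}\binom Ns\Big|\int g_s\,d\lambda\Big|\le A\rho_L .$$

The first term therefore contributes at most

$$(m/M)\,\|\Delta\|_1\,A\rho_L\le(m/M)(2+4Ae^{-x})\,\rho_L .$$

The probabilities of "not selected" differ by at most the $L_1$ distance on selected records. That distance therefore bounds the total variation distance for one cluster. Summing over the $M$ independent clusters and using $Ae^{-x}=1/(K^2m\log m)$ gives

$$\|\mathbb P_0-\mathbb P_1\|_{\rm TV}\le m\big\{8KAe^{-x}+(2+4Ae^{-x})\rho_L\big\}\le\frac8{\log m}+4m\rho_L .$$

**Step 3. The risk bound.**

The two values of $\sigma_a^2$ differ by $\eta\sigma_\epsilon^2$, and the larger noise variance is $(1+\eta)\sigma_\epsilon^2$. For any value of an estimator, the two losses therefore sum to at least $\eta/(1+\eta)$. Integrating against $\min(d\mathbb P_0,d\mathbb P_1)$ shows that the two risks sum to at least $\{\eta/(1+\eta)\}(1-\|\mathbb P_0-\mathbb P_1\|_{\rm TV})$. The larger risk is at least half of this. ∎

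## Appendix C: Proof of Theorem 4

Take $L=N-1$ and write $A=A_L$. The asserted limit is $\gamma_L/2$.

### C.1 Lower bound

In Proposition 3 we have $\rho_L=0$ and $x\sim\log m$, so $\eta\sim\gamma_L/\log m$. Hence $\liminf(\log m)\,\mathcal R\ge\gamma_L/2$. Only self-weighting designs were used.

### C.2 Upper bound

Fix $\beta\in(0,1)$. In this subsection constants may also depend on $N$, $n$ and $\beta$, and all bounds are uniform over $\theta$ and the design. Let $J=\lceil(1-\beta)\log m\rceil$ and

$$\phi_J(y,y')=\frac{(y-y')^{2J}}{2^J(2J-1)!!},\qquad\text{so that}\quad \mathbb E\,\phi_J(y_{1h},y_{2h})=\sigma_\epsilon^{2J}.$$

Define

$$\hat\sigma_\epsilon^2=\Pi\left[\left\{\frac{\max(\hat U_L(\phi_J),0)}{\sqrt{1-A^{-2}}}\right\}^{1/J}\right],\qquad \hat\sigma_a^2=\hat s_2-\hat s_1^2-\hat\sigma_\epsilon^2 .$$

Put $Y=\hat U_L(\phi_J)/\sigma_\epsilon^{2J}$. Because $\phi_J\ge0$, Lemma 7 gives

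$$1-1/A\le\mathbb EY\le1+1/A .\tag{9}$$

The $X_{\ell h}$ are bounded, so $|U_h(\phi_J)|\le C\,\bar\phi_{J,h}$. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_hW_h|^{1+\beta}\le2\sum_h\mathbb E|W_h|^{1+\beta}$ for independent centred variables $W_h$. Apply it to the centred versions of $\delta_hU_h(\phi_J)$, and use $\pi_h\le Km/M$ and Jensen's inequality. With $Z$ standard normal, this gives

$$\mathbb E|Y-\mathbb EY|^{1+\beta}\le Cm^{-\beta}\,\frac{\mathbb E|Z|^{2J(1+\beta)}}{(\mathbb EZ^{2J})^{1+\beta}} .$$

By Stirling's formula, $\mathbb E|Z|^{2u}$ lies between two constant multiples of $(2u/e)^u$ for $u\ge1$. The ratio of moments is therefore at most

$$C(1+\beta)^{(1+\beta)J}\le Ce^{\beta(1+\beta)J}\le Cm^{\beta-\beta^3}.$$

Markov's inequality now gives

$$\mathbb P\{|Y-\mathbb EY|>1/\log m\}\le Cm^{-\beta^3}(\log m)^2=o(1/\log m).$$

On this event the loss of $\hat\sigma_\epsilon^2$ is bounded, because of the projection. Off this event, Equation 9 gives

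$$\Big|\log\frac{Y}{\sqrt{1-A^{-2}}}\Big|\le\frac12\log\frac{A+1}{A-1}+o(1)=\frac{\gamma_L}2+o(1).$$

Projection cannot increase the error on the logarithmic scale, so off the event $|\log(\hat\sigma_\epsilon^2/\sigma_\epsilon^2)|\le\{\gamma_L/2+o(1)\}/J$. Together with Equation 7, this yields

$$\limsup_{m\to\infty}\,(\log m)\,\mathcal R\le\frac{\gamma_L}{2(1-\beta)} .$$

Letting $\beta\downarrow0$ completes the proof. ∎

## Appendix D: Proof of Theorem 5

### D.1 Part 1

Take $L=\lceil\log m/(2\log\kappa)\rceil$ and $C_K=2B\{1+1/(2\log\kappa)\}$. If $n\ge C_K\log m$, then $L\le n/(2B)$, and in particular $L\le N-1$. Moreover,

$$V_L\le\sum_{s\ge0}(s+2)^22^{-s}<\infty,\qquad A_L\ge\sqrt m/2 .$$

Proposition 1 gives $\mathcal R\le Cm^{-1/2}$.

### D.2 Part 2

Put $u=(\log m)/n$. Then $u\to\infty$ and $u\le K\log m$. Consequently

$$L_*\to\infty,\qquad L_*=o(\log m),\qquad L_*/n=u/\log u\to\infty .$$

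*Lower bound.* Take $L=\min\{N-1,\lceil(1+\beta)L_*\rceil\}$. If $L=N-1$, then $\rho_L=0$. Otherwise $L+2\ge4Kn$ for large $m$, so each term of $\rho_L$ is at most half the preceding one, and

$$\rho_L\le2\Big(\frac{2eKn}{L+2}\Big)^{L+2}.$$

In this case,

$$(L+2)\log\frac{L+2}{2eKn}\ge(1+\beta)L_*\{\log u-\log\log u-\log(2eK)\}=(1+\beta-o(1))\log m .$$

So $m\rho_L\to0$ in both cases.

Since $\log A_L=o(\log m)$, we have $x\sim\log m$ and $x+2\sqrt{Nx}\le C\sqrt N\log m$. Proposition 3 and the inequality $\gamma_L\ge2\kappa^{-L}$ give

$$\mathcal R\ge\frac{c\,\kappa^{-L}}{\sqrt N\log m}.$$

As $L\le\min\{N,(1+\beta)L_*\}+1$, this is the stated bound.

*Upper bound.* Take $L=\min\{N-1,\lfloor(1-\beta)L_*\rfloor\}$. For large $m$ we have $BL/n\le Bu/\log u\le u$. Therefore

$$V_L\le(L+1)^3u^L\le(L+1)^3m^{1-\beta},$$

and so $(V_L/m)^{1/2}\le m^{-\beta/3}$ for large $m$. When $N=m^{o(1)}$, the quantity $N^{-1/2}\kappa^{-L}$ is $m^{-o(1)}$ and dominates this term. Proposition 1 gives $\mathcal R\le CN^{-1/2}\kappa^{-L}$. As $L\ge\min\{N,(1-\beta)L_*\}-1$, this is the stated bound.

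### D.3 Part 3

Suppose that $n/\log m\to0$ along a subsequence. There $L_*=o(\log m)$, so the lower bound of part 2 gives

$$\sqrt m\,\mathcal R\ge(m/N)^{1/2}\,m^{-o(1)}\ge m^{\alpha/2-o(1)}\to\infty .$$

Hence $\mathcal R$ is not $O(m^{-1/2})$. ∎
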